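# A sharp threshold for the second-order term in a wide-neighborhood predictor-corrector method for semidefinite optimization with repeated blocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The predictor-corrector method of Kheirfam and Osmanpour reuses the second-order term of its predictor in its corrector. We give this term a weight $\omega$, so that $\omega=1$ is their method, and ask whether better step sizes can improve the $\mathcal O(\sqrt nL)$ iteration bound. Let $\tau$ be the centering parameter, and let the starting point be on the central path. For $\omega<2(1-\tau)$ and large $n$, we construct a problem with two constraints on which every choice of step sizes in $[0,1]$ and of commutative corrector scalings needs $\Omega(\sqrt nL)$ iterations, for every $L\ge1$. This covers the parameter range of the original method. The distinct diagonal blocks of the example have total order three. For $\omega>2(1-\tau)$, we prove that every problem whose distinct blocks have total order at most $r\le\sqrt n$ is solved in $\mathcal O((rn)^{1/3}L)$ iterations, using Nesterov-Todd directions and a step size rule that depends on $r$. Hence the threshold is sharp for every fixed $r\ge3$. The case of equality is left open.

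**Keywords** Semidefinite optimization · Wide neighborhood · Predictor-corrector methods · Lower bounds · Repeated constraints

**Mathematics Subject Classification** 90C22, 90C51, 90C60

## 1 Introduction

In semidefinite optimization (SDO), a linear function is minimized over an affine section of the cone of positive semidefinite matrices of order $n$. Primal-dual interior-point methods (IPMs) bring the duality gap below $\varepsilon$ in $\mathcal O(\sqrt nL)$ iterations, where $L=\log(\mathrm{Tr}(X^0S^0)/\varepsilon)$. We assume throughout that $L\ge1$.

The predictor-corrector method of Mizuno, Todd and Ye (MTY) [10] attains this bound for linear optimization (LO) in a small neighborhood of the central path. Ai and Zhang [1] obtained it in a wide neighborhood, and Li and Terlaky [6] and Feng and Fang [3] carried their approach over to SDO. Kheirfam and Osmanpour [4], extending [14], added a term of Mehrotra type [9] to the corrector: the product of the primal and dual predictor directions. They use the Nesterov-Todd (NT) scaling [13] in the predictor and any scaling of the commutative class [11] in the corrector. For neighborhood parameters $\tau,\beta\le1/3$, their analysis gives the bound $\mathcal O(\sqrt{n\kappa_\infty/(\beta\tau)}\,L)$. Here $\kappa_\infty$ bounds the condition numbers associated with the corrector scalings, and it equals one for NT.

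Less is known about lower bounds. Todd and Ye [16] showed that long-step methods for LO can need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. Deza, Nematollahi and Terlaky [2] bent the central path of the Klee-Minty cube by repeating a few redundant inequalities many times. With cubes of this kind, Mut and Terlaky [12] proved a lower bound of $n^{1/2-\epsilon}$, for every $\epsilon>0$, for a variant of the MTY method. These results do not cover the corrector of [4] with free step sizes.

In this paper we multiply the reused product by a weight $\omega\ge0$ and prove two results for central starting points.

* If $\omega<2(1-\tau)$, then for each large $n$ there is one problem with two constraints that forces $\Omega(\sqrt nL)$ iterations at every accuracy (Theorem 1). The step sizes in $[0,1]$ and the commutative corrector scalings are arbitrary, and no neighborhood is imposed. For runs that do respect the neighborhoods, we match the NT bound of [4] in $n,\beta,\tau$ and $L$ simultaneously.
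* If $\omega>2(1-\tau)$, then $\mathcal O((rn)^{1/3}L)$ iterations with NT scalings suffice on every problem of *reduced order* at most $r\le\sqrt n$ (Theorem 2). The reduced order, defined in Sect. 2, is the total order of the diagonal blocks when identical blocks are counted once. The step size rule uses $r$ but not the block decomposition.

Our example has reduced order three. So for $\omega=1$ and fixed $r\ge3$, the worst-case exponent of $n$ drops from $1/2$ to at most $1/3$ as $\tau$ crosses $1/2$. Doubling the reused term produces this drop for every $\tau$, and omitting the term rules it out for every $\tau$. The cubes of [2,12] have $r=\mathcal O(\log n)$, so above the threshold they take $\mathcal O((n\log n)^{1/3}L)$ iterations.

Repeating a constraint to obtain a hard problem is the idea of [2]. The upper bound follows a strategy of Mądry [7] for flow problems: raise the weights of the constraints that force short steps, and count the short steps with a potential function. Vladu [17] used a related count to obtain $\widetilde{\mathcal O}(n^{1/3})$ iterations for M-matrix problems. We show that the reused term performs such a reweighting by itself once $\omega$ exceeds the threshold. Theorem 2 concerns this particular method. Smaller iteration bounds are available if one first removes the repeated blocks [8] or changes the barrier [5,15].

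Section 2 fixes the notation and Sect. 3 describes the algorithm. Sections 4 and 5 analyze it below and above the threshold. Section 6 lists open questions.

## 2 SDO problem, its wide neighborhood and its reduced order

Let $C,A_1,\dots,A_m$ be symmetric matrices of order $n$, with the $A_i$ linearly independent. We study the pair

$$\min\{\mathrm{Tr}(CX):\ \mathrm{Tr}(A_iX)=b_i,\ i=1,\dots,m,\ X\succeq0\},\tag{P}$$

$$\max\Big\{b^Ty:\ \sum_iy_iA_i+S=C,\ S\succeq0\Big\}.\tag{D}$$

Since $S$ determines $y$, we omit $y$. Let $\mathcal F^0$ be the set of feasible pairs with $X,S\succ0$, and put $\mu=\mathrm{Tr}(XS)/n$. A point of $\mathcal F^0$ is *central* if $XS=\mu I$. If $\mathcal F^0\neq\emptyset$, there is exactly one central point for each $\mu>0$.

We write $M=M^++M^-$ for the spectral splitting of a symmetric matrix, with $M^+\succeq0\succeq M^-$. For $\tau,\beta\in(0,1)$, the wide neighborhood is

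$$\mathcal N(\tau,\beta)=\{(X,S)\in\mathcal F^0:\ \|(\tau\mu I-X^{1/2}SX^{1/2})^+\|_F\le\beta\tau\mu\}.$$

Its points satisfy $\lambda_{\min}(XS)\ge(1-\beta)\tau\mu$.

Let $\mathcal A$ be the real matrix algebra generated by $I,C,A_1,\dots,A_m$ and the starting matrix $X^0$. The *reduced order* is the largest number of distinct eigenvalues of a symmetric matrix in $\mathcal A$. For a central start, $X^0=\mu(S^0)^{-1}$ is not needed as a generator. In that case an LO problem with $r$ distinct inequalities, each repeated any number of times, has reduced order at most $r$.

We use the structure theorem for real matrix algebras closed under transposition (see [8]). After an orthogonal change of basis, $\mathcal A=\bigoplus_j\mathcal A_j$. The component $\mathcal A_j$ acts on a space of dimension $n_j$, and its elements consist of identical copies of an arbitrary real, complex or quaternion matrix of order $r_j$, written in real form. Consequently, the eigenvalues of a symmetric element of $\mathcal A_j$ have multiplicities divisible by $N_j=n_j/r_j$, and the reduced order equals $\sum_jr_j$.

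Define $\Lambda=\bigoplus_jN_j^{-1/2}I_{n_j}$, so that $0\prec\Lambda\preceq I$ and $\|\Lambda\|_F^2=\sum_jr_j$. If $Y=\bigoplus_jY_j\in\mathcal A$ is positive semidefinite, then

$$\|Y_j\|_2\le\frac{\mathrm{Tr}\,Y_j}{N_j},\qquad \|Y\|_F\le\sum_j\big(\|Y_j\|_2\,\mathrm{Tr}\,Y_j\big)^{1/2}\le\mathrm{Tr}(\Lambda Y).\tag{1}$$

## 3 Search directions and algorithm

Put $H(M)=(M+M^T)/2$ and $H_P(M)=H(PMP^{-1})$. The commutative class $\mathcal C(X,S)$ consists of the matrices $P\succ0$ for which $PXSP^{-1}$ is symmetric. For such $P$ and symmetric $R$, the system

$$\mathrm{Tr}(A_i\Delta X)=0\ \ (i=1,\dots,m),\qquad \Delta S\in\mathrm{span}\{A_i\},\qquad H_P(X\Delta S+\Delta XS)=R\tag{2}$$

has a unique solution [11]. The first two conditions give $\mathrm{Tr}(\Delta X\Delta S)=0$. Hence a full step changes the gap by $\mathrm{Tr}\,R$. The NT scaling is $P=W^{1/2}$, where $W\succ0$ solves $WXW=S$.

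---

**Algorithm 1:** *Predictor-corrector scheme with weight $\omega$*

**Input:** $\varepsilon>0$, $\tau\in(0,1)$, $\omega\ge0$ and $(X,S)=(X^0,S^0)\in\mathcal F^0$.

While $\mathrm{Tr}(XS)>\varepsilon$, perform the following two steps.

**Predictor step.** Solve (2) with the NT scaling and $R=-H_P(XS)$ to get $(\Delta X^p,\Delta S^p)$. Choose $\alpha_p\in[0,1]$, and set $(X_p,S_p)=(X,S)+\alpha_p(\Delta X^p,\Delta S^p)$ and $\mu_p=(1-\alpha_p)\mu$.

**Corrector step.** Choose $P\in\mathcal C(X_p,S_p)$ and $\alpha_1,\alpha_2\in[0,1]$. With $M=\tau\mu_pI-H_P(X_pS_p)$, solve (2) at $(X_p,S_p)$ for

$$R=\alpha_1\big(M^--\omega\alpha_pH_P(\Delta X^p\Delta S^p)\big)+\alpha_2M^+.\tag{3}$$

The next iterate is $(X_+,S_+)=(X_p,S_p)+(\Delta X,\Delta S)$.

---

For $\omega=1$, (3) combines systems (9) and (10) of [4], with all matrices expressed in the scaling of the corrector. For $\omega=0$, only the first-order Ai-Zhang directions of [3,6] remain.

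A *run* is any execution in which all predicted points and iterates lie in $\mathcal F^0$. Its choices may depend on the whole problem and on $\varepsilon$. A run is *admissible* if, as required in [4], its predictor segments lie in $\mathcal N(\tau,\beta)$ and its iterates lie in $\mathcal N(\tau,\beta/2)$.

For orthogonal $O$, replacing $(P,R)$ by $(OP,ORO^T)$ does not change the solution of (2). Therefore an NT step may be computed after any congruence $X\mapsto GXG^T$, $S\mapsto G^{-T}SG^{-1}$ that turns $X$ and $S$ into the same matrix $V$. The last equation of (2) then reads

$$H\big(V(\Delta X+\Delta S)\big)=R.\tag{4}$$

We may also divide $X$ and $S$ by a common positive number.

With NT scalings, all iterates stay in $\mathcal A$. Indeed, $\mathcal A$ contains all spectral functions of its symmetric elements, and hence the scalings and right-hand sides. The injective linear map $Z\mapsto H(VZ)$ sends the symmetric part of $\mathcal A$ onto itself, so $\Delta X+\Delta S\in\mathcal A$. Finally, $\Delta S\in\mathcal A$ by (2).

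## 4 Analysis of the algorithm below the threshold

We first reduce the algorithm, on one problem, to a recursion in two scalars. We then bound the progress of this recursion.

### 4.1 Analysis of one iteration on an example

Let $N=n-2$ and consider

$$\max\Big\{-y_2:\ \begin{pmatrix}1&y_1\\y_1&y_2\end{pmatrix}\oplus y_1I_N\succeq0\Big\}.\tag{5}$$

The primal problem minimizes $X_{11}$ subject to $X_{22}=1$, $2X_{12}+\sum_{i\ge3}X_{ii}=0$ and $X\succeq0$. For $p,z>0$, the matrices

$$X=\begin{pmatrix}p+z^2&-z\\-z&1\end{pmatrix}\oplus\frac{2z}NI_N,\qquad S=\begin{pmatrix}1&z\\z&p+z^2\end{pmatrix}\oplus zI_N\tag{6}$$

form a point of $\mathcal F^0$, and

$$XS=pI_2\oplus\lambda I_N,\qquad\lambda=2z^2/N,\qquad n\mu=2(p+z^2).$$

Put $w=p/z^2$. The central points are the points (6) with $w=2/N$, and the reduced order is three.

**Lemma 1** *At a point (6), let $P\in\mathcal C(X,S)$ and $R=H_P(h_1I_2\oplus h_2I_N)$. Put $\Delta z=Nh_2/(4z)$. The full step given by (2) preserves the form (6) and replaces $(p,z)$ by $(p+h_1-\Delta z^2,\ z+\Delta z)$. Moreover,*

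$$\Delta X\Delta S=(-\Delta z^2I_2)\oplus\tfrac2N\Delta z^2I_N.$$

*Proof* The matrices (6) are affine in $z$ and $t=p+z^2$. For increments $\Delta z$ and $\Delta t$, multiplication gives the stated product and

$$X\Delta S+\Delta XS=(\Delta t-2z\Delta z)I_2\oplus\tfrac4Nz\Delta z\,I_N.$$

With $\Delta t=h_1+2z\Delta z$, these increments solve (2), whose solution is unique. The new value of $t-z^2$ is $p+h_1-\Delta z^2$. □

Every right-hand side in Algorithm 1 has the form required by Lemma 1. For the reused product this follows from the lemma itself. For $M^\pm$ it holds because these symmetric matrices are polynomials in $M=P(\tau\mu_pI-X_pS_p)P^{-1}$. Thus a run that starts at a point (6) keeps this form and does not depend on the scalings.

The recursion is invariant under $(p,z)\mapsto(\theta^2p,\theta z)$ for $\theta>0$. To describe one iteration, we may therefore take $z=1$ and $p=w$. The predictor direction has $\Delta z=-1/2$. With $e=\alpha_p/2$, we get

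$$z_p=1-e,\qquad p_p=(1-2e)w-e^2\le wz_p^2,\qquad\frac{\mu_p}{\lambda_p}=\frac Nn\Big(1+\frac{p_p}{z_p^2}\Big).\tag{7}$$

If $\tau\mu_p\le\lambda_p$, the corrector gives $z_+=1-e-d$, where

$$d=\frac{\alpha_1}2\Big[z_p\Big(1-\frac{\tau\mu_p}{\lambda_p}\Big)+\frac{\omega e}{2z_p}\Big],\tag{8}$$

and

$$p_+=p_p+\alpha_1(\tau\mu_p-p_p)^-+\alpha_2(\tau\mu_p-p_p)^++\tfrac12\omega\alpha_1e-d^2.\tag{9}$$

These formulas explain the threshold. Near the central path $d\approx(1-\tau)\alpha_1/2$, so the quadratic terms in (7) and (9) add up to about $-(e^2-\frac{\omega}{1-\tau}ed+d^2)$. This form is negative definite exactly when $\omega<2(1-\tau)$.

### 4.2 The lower bound

Fix $q$ with $\frac{\omega}{2(1-\tau)}<q<1$, and put

$$g=\frac{1-q}2,\qquad\bar w=\frac8{(1-q^2)n}.$$

**Lemma 2** *Let $n$ be sufficiently large in terms of $\tau,\omega,q$. Consider an iteration of a run that starts from a point (6) with $w\le\bar w$, and put $s=1-z_+/z$. Then $w_+\le\bar w$ and $0\le s\le4\sqrt{\bar w}$. If also $\alpha_2(\tau\mu_p-p_p)^+\le\zeta\mu_p$, then*

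$$gs^2\le w-w_++2\bar ws+4\zeta/n.\tag{10}$$

*Proof* Take $z=1$. For large $n$ we have $\bar w\le1$, and so $\mu_p\le\mu\le4/n=(1-q^2)\bar w/2$. From $p_p>0$ we get $e\le\sqrt{\bar w}$. By (7), $\mu_p/\lambda_p=1+o(1)$, where $o(1)$ tends to zero as $n\to\infty$, uniformly in the iterate and the step sizes. Hence (8) applies and gives $2d=\alpha_1(1-\tau+o(1))$. For large $n$, therefore,

$$0\le2d\le\alpha_1(1-\tau/2),\qquad\tfrac12\omega\alpha_1e\le2qed.\tag{11}$$

The first three terms of (9) add up to at most $\max\{p_p,\tau\mu_p\}\le\bar w$. Since $p_+>0$, we obtain $d^2\le\bar w+2\sqrt{\bar w}\,d$, so $d\le3\sqrt{\bar w}$. This proves the bounds on $s=e+d$ and shows that $\alpha_1=o(1)$.

By (11), the last two terms of (9) add up to at most $2qed-d^2\le q^2e^2$. If $p_p<\tau\mu_p$, then for large $n$

$$p_+\le\mu+q^2e^2\le\tfrac12(1+q^2)\bar w\le\bar w(1-s)^2.$$

If $p_p\ge\tau\mu_p$, we use $\mu\le\bar w/2$, $1-\alpha_1\ge q^2$ and (11) to get

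$$\begin{aligned}p_+&\le(1-2e)\big[(1-\alpha_1)w+\alpha_1\tau\mu\big]-(1-\alpha_1)e^2+q^2e^2\\&\le\bar w(1-2e)(1-2d)\le\bar w(1-s)^2.\end{aligned}$$

In both cases $w_+=p_+/(1-s)^2\le\bar w$.

Finally, $e^2-2qed+d^2\ge(1-q)(e^2+d^2)\ge gs^2$. So (7), (9) and (11) give $p_+\le w+4\zeta/n-gs^2$. Since $p_+=w_+(1-s)^2\ge w_+-2\bar ws$, inequality (10) follows. □

**Theorem 1** *Let $0\le\omega<2(1-\tau)$ and fix $q$ as above. There are $c_0>0$, depending only on $q$, and $n_0=n_0(\tau,\omega,q)$ such that the following holds for all $n\ge n_0$ and $L\ge1$. Every run of Algorithm 1 on (5) from a central point needs at least*

$$c_0\sqrt n\,L$$

*iterations. If the run is admissible and $\alpha_2\le\bar\alpha$ in every iteration, where $\bar\alpha\in(0,1]$, then it needs at least*

$$c_0\min\Big\{n,\sqrt{\frac n{\bar\alpha\beta\tau}}\Big\}L$$

*iterations.*

*Proof* Suppose that the run stops after $K$ iterations. Initially $w=2/N\le\bar w$, so Lemma 2 applies to all of them. We may always take $\zeta=1$. Under the additional assumptions we may take $\zeta=\bar\alpha\beta\tau$.

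Insert $2\bar ws\le gs^2/2+2\bar w^2/g$ into (10) and sum over the iterations. This gives

$$\frac g2\sum_{k<K}s_k^2\le\bar w+K\Big(\frac{2\bar w^2}g+\frac{4\zeta}n\Big).$$

The gap equals $2z^2(1+w)$, and $s_k\le1/2$ for large $n$. Therefore

$$L\le\log(1+2/N)-2\sum_{k<K}\log(1-s_k)\le\frac12+4\sum_{k<K}s_k,$$

so that $\sum_ks_k\ge L/8$. By the Cauchy-Schwarz inequality,

$$\frac{L^2}{64}\le K\sum_{k<K}s_k^2\le c(q)\Big(\frac Kn+\frac{K^2}{n^2}+\frac{\zeta K^2}n\Big).$$

One of the three terms accounts for at least a third of the right-hand side. As $L\ge1$, it follows that $K\ge c_0\min\{n,\sqrt{n/\zeta}\}L$. □

**Remark 1** For $\omega=1$ and $\tau\le1/3$ we can take $q=7/8$, so $c_0$ is an absolute constant. With $\bar\alpha=1$ and $n\ge\max\{n_0,1/(\beta\tau)\}$, Theorem 1 shows that no admissible step size rule improves the order $\sqrt{n/(\beta\tau)}\,L$ of the NT bound in [4].

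## 5 Analysis of the algorithm above the threshold

We return to a general problem and assume that

$$\gamma:=\frac\omega{1-\tau}-2>0.$$

Both steps now use the NT scaling. The letter $c$ denotes positive constants that depend only on $\tau,\beta,\omega$ and may change from line to line. The number $\eta>0$ is sufficiently small in terms of $\tau,\beta,\omega$. The constants $c$ do not depend on $\eta$.

Consider an iterate in $\mathcal N(\tau,\beta/2)$, scaled so that $X=S=V$ and $\mu=1$. Then

$$V\succeq vI,\quad v:=\sqrt{(1-\beta)\tau},\qquad\|V\|_F^2=n,\qquad\delta:=\|V-I\|_F\le\sqrt{2n}.$$

By (4), $\Delta X^p=-V/2+D$ and $\Delta S^p=-V/2-D$ for a symmetric matrix $D$. Orthogonality of these directions gives $\|D\|_F^2=n/4$. Put

$$Y=V^{-1/2}D^2V^{-1/2},\qquad\sigma=\mathrm{Tr}(\Lambda Y).$$

By (1),

$$\|Y\|_F\le\sigma\le\mathrm{Tr}\,Y\le n/(4v).\tag{12}$$

A trial step $a$ leads to $X_p=(1-a/2)V+aD$ and $S_p=(1-a/2)V-aD$. When these matrices are positive definite, let $W\succ0$ solve $WX_pW=S_p$, put $G=W^{1/2}$, and define

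$$U=\frac{GX_pG}{\sqrt{1-a}},\qquad\bar D=\frac{GDG}{\sqrt{1-a}},\qquad J=\bar D-\frac{G^{-1}DG^{-1}}{\sqrt{1-a}},\qquad\bar Y=U^{-1/2}\bar D^2U^{-1/2}.$$

**Step size rule.** Given $1\le r\le\sqrt n$, put $\bar a=\eta^2(rn)^{-1/3}$. Let $a$ be the first number in the sequence $\bar a,\bar a/2,\bar a/4,\dots$ for which

$$a\delta\le4\eta^2,\qquad a^2\|Y\|_F\le\eta^3,\qquad a\|J\|_F\le\eta^3.\tag{13}$$

Take

$$\alpha_p=a,\qquad\alpha_1=\frac a{1-\tau},\qquad\alpha_2=\alpha_1+\eta^2.\tag{14}$$

By Lemma 4 below, $J$ is defined whenever the second test holds. The tests need no additional solution of (2), and they do not involve $\Lambda$. Every trial value satisfies $a\le\eta^2$ and $a^2\sqrt n\le\eta^4$.

For $\Psi\in\{I,\Lambda\}$ we use the potential $\Phi_\Psi(V)=\mathrm{Tr}(\Psi(V-I))$. It depends only on the eigenvalues of the components of $XS/\mu$, and

$$\Phi_I(V)=-\delta^2/2,\qquad|\Phi_\Lambda(V)|\le\|\Lambda\|_F\,\delta.\tag{15}$$

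We will show that $\delta$ remains under control, and that a step shortened by the last two tests in (13) increases $\Phi_\Lambda$, up to errors whose sum we can bound.

### 5.1 Analysis of the predictor step

The first lemma serves both steps. Its comparison of $XS$ with $H(XS)$ is of the kind used in [6, Lemma 3.3].

**Lemma 3** *Let $X,S\succ0$ and $U\succeq uI$, where $0<u\le1$. Let $F$ be symmetric with $\|F\|_F\le u/2$, and suppose that*

$$H(XS)\succeq B:=U^2+U^{1/2}FU^{1/2}.$$

*Then $\widehat V=(X^{1/2}SX^{1/2})^{1/2}$ satisfies*

*(i) $\|(\tau I-\widehat V^2)^+\|_F\le\|(\tau I-U^2)^+\|_F+4\|F\|_F$;*

*(ii) $\mathrm{Tr}\,\widehat V\ge\mathrm{Tr}\,U+\frac12\mathrm{Tr}\,F-\|F\|_F^2/u$.*

*If all these matrices lie in $\mathcal A$, then for $\Psi\in\{I,\Lambda\}$*

$$\Phi_\Psi(\widehat V)\ge\Phi_\Psi(U)+\tfrac12\mathrm{Tr}(\Psi F)-\|F\|_F^2/u.$$

*Proof* Note that $B\succeq U^2/2$. The eigenvalues of $XS$ are real. So the Schur decomposition gives an orthonormal basis $o_1,\dots,o_n$ with $\lambda_i(XS)=o_i^TXSo_i\ge o_i^TBo_i$. By Jensen's inequality, $\sum_i\phi(\lambda_i(XS))\le\mathrm{Tr}\,\phi(B)$ for every convex nonincreasing function $\phi$. We take $\phi(t)=((\tau-t)^+)^2$ and $\phi(t)=-\sqrt t$. It then suffices to prove (i) and (ii) with $B^{1/2}$ in place of $\widehat V$.

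(i) Let $\Pi$ be the spectral projector of $U$ for the eigenvalues at most $2$. Put $\Pi'=I-\Pi$ and $|F|=F^+-F^-$. Then

$$-F\preceq|F|\preceq2\Pi|F|\Pi+2\Pi'|F|\Pi'\preceq2\Pi|F|\Pi+\Pi'.$$

Since $(\tau I-U^2+U)\Pi'\preceq0$, we obtain

$$\tau I-B\preceq(\tau I-U^2)^++2U^{1/2}\Pi|F|\Pi U^{1/2}.$$

The last term has Frobenius norm at most $4\|F\|_F$. Monotonicity of eigenvalues gives (i).

(ii) Let $Z$ solve $UZ+ZU=U^{1/2}FU^{1/2}$. In an eigenbasis of $U$, with eigenvalues $u_i$, we have $Z_{il}=F_{il}\sqrt{u_iu_l}/(u_i+u_l)$. Hence $\mathrm{Tr}\,Z=\frac12\mathrm{Tr}\,F$ and $\|Z\|_F\le\frac12\|F\|_F$. Also $U+Z\succ0$ and $(U+Z)^2=B+Z^2$. Concavity of $B\mapsto\mathrm{Tr}\,B^{1/2}$ yields

$$\mathrm{Tr}(U+Z)\le\mathrm{Tr}\,B^{1/2}+\tfrac12\mathrm{Tr}(B^{-1/2}Z^2)\le\mathrm{Tr}\,B^{1/2}+\|F\|_F^2/u.$$

For the last assertion, apply (ii) in each component and add the results with the weights of $\Psi$, which are at most one. □

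**Lemma 4** *Let $a\le\eta^2$ and $a^2\|Y\|_F\le\eta^3$. Then $X_p,S_p\succ0$ and, for $\Psi\in\{I,\Lambda\}$,*

$$\|\bar Y\|_F\le c\|Y\|_F,\qquad\mathrm{Tr}(\Psi\bar Y)\ge(1-c\eta)\mathrm{Tr}(\Psi Y),\qquad\|J\|_F\le ca\sigma.$$

*Proof* We have $\|V^{-1/2}DV^{-1/2}\|_2^2\le\|Y\|_2/v$. So both $X_p$ and $S_p$ lie between $(1-c\eta)V$ and $(1+c\eta)V$. If $Wx=\theta x$ with $x\ne0$, then $\theta^2x^TX_px=x^TS_px$. Hence $\|W-I\|_2\le c\eta$.

In each component, $\bar Y$ has the same eigenvalues as

$$\bar DU^{-1}\bar D=(1-a)^{-1/2}GDX_p^{-1}DG,$$

and $Y$ has the same eigenvalues as $DV^{-1}D$. By the minimax principle, corresponding eigenvalues differ by factors between $1-c\eta$ and $1+c\eta$. This proves the first two estimates.

For the third, work in the $j$th component and put $T=W-I$. Then $TX_pW+X_pT=S_p-X_p=-2aD$. Multiplying by $T$ and taking traces gives

$$\mathrm{Tr}(X_pWT^2)+\|TX_p^{1/2}\|_F^2\le2a\|TX_p^{1/2}\|_F\|X_p^{-1/2}D\|_F.$$

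As $WT^2\succeq0$, it follows that $\|TX_p^{1/2}\|_F\le2a\|X_p^{-1/2}D\|_F$. By (1),

$$\|TD\|_F\le2a\|X_p^{-1/2}D\|_F\|X_p^{-1/2}D\|_2\le caN_j^{-1/2}\mathrm{Tr}\,Y_j.$$

Finally, $\sqrt{1-a}\,J=G^{-1}(TDW+DT)G^{-1}$. Summing over the components gives $\|J\|_F\le ca\sigma$. □

**Lemma 5** *The step size rule terminates, and the accepted value satisfies $a\ge\eta^2/\sqrt n$. Moreover, at least one of the following holds:*

$$a=\bar a,\qquad a\delta>2\eta^2,\qquad a^2\sigma\ge\eta^3/c.\tag{16}$$

*Proof* By Lemma 4, all small trial values pass the tests. If $a\ne\bar a$, then $2a$ failed. Failure of the first test gives the second alternative. Failure of the second test gives the third alternative by (12). If the second test passed and the third failed, Lemma 4 gives the third alternative.

Each alternative implies $a\ge\eta^2/\sqrt n$. For the first we use $r\le\sqrt n$, for the second $\delta\le\sqrt{2n}$, and for the third (12) and the smallness of $\eta$. □

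From now on, $a$ is the accepted value. Put $\Theta=(\tau I-U^2)^+$ and $\delta_p=\|U-I\|_F$.

**Lemma 6** *The predictor segment lies in $\mathcal N(\tau,\beta)$. Furthermore,*

$$\|\Theta\|_F\le\beta\tau/2+c\eta^3,\qquad\delta_p\le\delta+ca\sqrt n,\qquad a\delta_p\le c\eta^2,\tag{17}$$

*and, for $\Psi\in\{I,\Lambda\}$,*

$$\Phi_\Psi(U)\ge\Phi_\Psi(V)-\frac{a^2}{2(1-a)}\mathrm{Tr}(\Psi Y)-c\eta^6.\tag{18}$$

*Proof* We have $H(X_pS_p)=(1-a/2)^2V^2-a^2D^2$. Hence

$$\frac{H(X_pS_p)}{1-a}\succeq V^2+V^{1/2}FV^{1/2},\qquad F=-\frac{a^2}{1-a}Y,\qquad\|F\|_F\le2\eta^3.$$

Lemma 3 gives (18) and the bound on $\|\Theta\|_F$, which is at most $\beta\tau$ for small $\eta$. The same argument applies to every shorter step, so the whole segment lies in $\mathcal N(\tau,\beta)$.

Now take $\Psi=I$ in (18), and use (12), (15) and $\eta^4\le a^2n$. This gives $\delta_p^2\le\delta^2+ca^2n$. The bound on $a\delta_p$ follows from (13) and $a^2\sqrt n\le\eta^4$. □

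### 5.2 Analysis of the corrector step

We apply the transformation $X\mapsto GXG/\sqrt{1-a}$, $S\mapsto G^{-1}SG^{-1}/\sqrt{1-a}$. The predicted point becomes $(U,U)$, with $U\succeq vI$ and $\|U\|_F^2=n$. Before the transformation,

$$(1-a/2)\Delta X^p=-X_p/2+D,\qquad(1-a/2)\Delta S^p=-S_p/2-D.$$

So the predictor direction becomes $(1-a/2)^{-1}(B_X,B_S)$, where

$$B_X=-U/2+\bar D,\qquad B_S=-U/2-\bar D+J.$$

Put $Q=H(B_XB_S)$ and $\chi=(2+\gamma)(1-a/2)^{-2}-1$, so that $1+\gamma\le\chi\le c$. With the step sizes (14), the right-hand side (3) is

$$R=\alpha_1(\tau I-U^2)+\eta^2\Theta-(\chi+1)a^2Q.\tag{19}$$

Since $\mathrm{Tr}\,Q=0$, the corrector multiplies the gap by

$$\nu=1-a+\xi,\qquad\text{where}\quad0\le\xi:=\frac{\eta^2\,\mathrm{Tr}\,\Theta}n\le\frac{\eta^2}{\sqrt n}\le a.\tag{20}$$

In particular, $1-a\le\nu\le1$.

**Lemma 7** *The corrected point $(X_+,S_+)$ is strictly feasible, and there is a matrix $Z\succeq0$ in $\mathcal A$ with $\mathrm{Tr}\,Z\le c\eta^4$ such that*

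$$H(X_+S_+)\succeq\Gamma+(1+\gamma/2)a^2\bar D^2-c(a^2U^2+Z),\tag{21}$$

*where $\Gamma=(1-\alpha_1)U^2+\alpha_1\tau I+\eta^2\Theta$.*

*Proof* Write the corrector step as $(aB_X+E_X,\ aB_S+E_S)$. The pair $(E_X,E_S)$ satisfies the first two conditions of (2), so $\mathrm{Tr}(E_XE_S)=0$. Let $Q'$ be the symmetric solution of $H(UQ')=Q$. From (4), (19) and $\alpha_1-a=\alpha_1\tau$, we get

$$E_X+E_S=\alpha_1\tau(U^{-1}-U)+\eta^2U^{-1}\Theta-aJ-(\chi+1)a^2Q'.$$

We have $\|U^{-1}-U\|_F\le(1+1/v)\delta_p$. So by (13) and (17), the first three terms have Frobenius norm at most $c\eta^2$.

For the last term, comparing entries in an eigenbasis of $U$ gives $\|Q'\|_F\le\|U^{-1/2}QU^{-1/2}\|_F$. For symmetric $A,B$ and $t>0$,

$$\pm H(AB)\preceq\tfrac t2A^2+\tfrac1{2t}B^2.\tag{22}$$

Hence $\pm Q\preceq c(U^2+\bar D^2+J^2)$. Also, $\pm A\preceq B$ implies $\|A\|_F\le\|B\|_F$, because $\mathrm{Tr}((B-A)(B+A))\ge0$. By Lemma 4 and (13), it follows that

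$$a^2\|Q'\|_F\le ca^2\big(\sqrt n+\|\bar Y\|_F+\|J\|_F^2\big)\le c\eta^3.$$

We conclude that $\|E_X\|_F^2+\|E_S\|_F^2=\|E_X+E_S\|_F^2\le c\eta^4$. So the matrix $Z=E_X^2+E_S^2+a^2J^2$ has trace at most $c\eta^4$.

Since $a^2\|U^{-1/2}\bar DU^{-1/2}\|_2^2\le a^2\|\bar Y\|_2/v\le c\eta^3$, we obtain $X_+,S_+\succeq(1-c\eta)U\succ0$.

Expanding the product and using (19) gives

$$H(X_+S_+)=\Gamma-\chi a^2Q+aH(B_XE_S+E_XB_S)+H(E_XE_S).$$

Substitute the expressions for $B_X$ and $B_S$. The terms after $\Gamma$ become a fixed number of symmetrized products of two of the matrices $a\bar D,aU,aJ,E_X,E_S$, with coefficients bounded by $c$. The only product in which both factors are $a\bar D$ is $\chi a^2\bar D^2$. Apply (22) to all the others, with a sufficiently small constant weight on $a^2\bar D^2$ whenever $a\bar D$ is a factor. Their sum is then at least $-(\gamma/2)a^2\bar D^2-c(a^2U^2+Z)$. Since $\chi\ge1+\gamma$, this proves (21). □

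Let $V_+$ and $\delta_+$ denote the values of $V$ and $\delta$ at the new iterate.

**Lemma 8** *The new iterate lies in $\mathcal N(\tau,\beta/2)$.*

*Proof* By (20) and (21), $H(X_+S_+)/\nu\succeq\Gamma-c(a^2U^2+Z)$. The matrix $\Gamma$ commutes with $U$, and $\Gamma^{1/2}\succeq U/2$. Hence $F=-c\,\Gamma^{-1/4}(a^2U^2+Z)\Gamma^{-1/4}$ satisfies $\|F\|_F\le c(a^2\sqrt n+\mathrm{Tr}\,Z)\le c\eta^4$. Moreover,

$$\tau I-\Gamma=(1-\alpha_1)(\tau I-U^2)-\eta^2\Theta\preceq(1-\eta^2)\Theta.$$

Apply Lemma 3(i) with $\Gamma^{1/2}$ in place of $U$, and use (17). For small $\eta$, this gives

$$\|(\tau I-V_+^2)^+\|_F\le(1-\eta^2)(\beta\tau/2+c\eta^3)+c\eta^4\le\beta\tau/2.\qquad\square$$

**Lemma 9** *If the reduced order is at most $r$, then*

$$\delta_+^2\le(1-\tau a)\delta^2+ca^2n,\tag{23}$$

$$\Phi_\Lambda(V_+)\ge\Phi_\Lambda(V)+\frac\gamma8a^2\sigma-c\sqrt r\,(a\delta+a^2\sqrt n)-c\eta^4.\tag{24}$$

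*Proof* We have $\Gamma=\nu U^2+\alpha_1\tau(I-U^2)+\eta^2\Theta-\xi U^2$. So (21) says that $H(X_+S_+)/\nu\succeq U^2+U^{1/2}FU^{1/2}$, where

$$\nu F=\alpha_1\tau(U^{-1}-U)+\eta^2U^{-1}\Theta-\xi U+(1+\gamma/2)a^2\bar Y-c\big(a^2U+U^{-1/2}ZU^{-1/2}\big).$$

The estimates in the proof of Lemma 7, together with $\xi\sqrt n\le\eta^2$, show that $\|F\|_F\le c\eta^2$. By Lemma 3,

$$\Phi_\Psi(V_+)\ge\Phi_\Psi(U)+\tfrac12\mathrm{Tr}(\Psi F)-c\eta^4.$$

Put $\rho=\alpha_1\tau/\nu$, so that $\tau a\le\rho\le ca<1$. Since $U^{-1}-U\succeq2(I-U)$, the first term of $F$ contributes at least $-\rho\,\Phi_\Psi(U)$. We bound $(1-\rho)\Phi_\Psi(U)$ by (18), and $\mathrm{Tr}(\Psi\bar Y)$ by Lemma 4. The resulting coefficient of $a^2\mathrm{Tr}(\Psi Y)$ is at least

$$\frac12\Big[(1+\gamma/2)(1-c\eta)-\frac1{1-a}\Big]\ge\frac\gamma8.$$

Thus the corrector gains more than the predictor loses, and

$$\begin{aligned}\Phi_\Psi(V_+)\ge{}&(1-\rho)\Phi_\Psi(V)+\frac\gamma8a^2\mathrm{Tr}(\Psi Y)+\frac1{2\nu}\mathrm{Tr}\big(\Psi(\eta^2U^{-1}\Theta-\xi U)\big)\\&-ca^2\mathrm{Tr}(\Psi U)-c\eta^4.\end{aligned}\tag{25}$$

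First take $\Psi=I$. We have $\mathrm{Tr}\,U\le n$, and $U^{-1}\Theta\succeq\Theta$ because $U\preceq I$ on the range of $\Theta$. By the definition of $\xi$, the third term of (25) is therefore nonnegative. Now (15) and $\eta^4\le a^2n$ give (23).

Next take $\Psi=\Lambda$. Since $\|\Lambda\|_F\le\sqrt r$, we have $\mathrm{Tr}(\Lambda U)\le\sqrt{rn}$ and $\rho|\Phi_\Lambda(V)|\le c\sqrt r\,a\delta$. Each nonzero eigenvalue of $\Theta$ contributes at least $(1-\sqrt\tau)^2$ to $\delta_p^2$. Hence

$$\mathrm{Tr}\,\Theta\le\sqrt{\mathrm{rank}\,\Theta}\,\|\Theta\|_F\le c\delta_p.$$

By Lemma 5 and (17),

$$\xi\,\mathrm{Tr}(\Lambda U)\le c\eta^2\delta_p\sqrt{r/n}\le c\sqrt r\,a\delta_p\le c\sqrt r\,(a\delta+a^2\sqrt n).$$

Substituting these bounds into (25), and dropping the nonnegative term with $U^{-1}\Theta$, gives (24). □

We can now count the iterations.

**Theorem 2** *Let $\tau,\beta\in(0,1)$ and $\omega>2(1-\tau)$. There is $\eta=\eta(\tau,\beta,\omega)>0$ with the following property. Let $1\le r\le\sqrt n$ and $(X^0,S^0)\in\mathcal N(\tau,\beta/2)$. Then Algorithm 1, with NT scalings and the rule (13)–(14), produces an admissible run that stops after $\mathcal O(\sqrt nL)$ iterations. If the reduced order is at most $r$, the run stops after*

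$$\mathcal O\big((rn)^{1/3}L+\sqrt r\,\delta_0\big)$$

*iterations. Here $\delta_0$ is the initial value of $\delta$, which is zero for a central start. The implied constants depend only on $\tau,\beta,\omega$.*

*Proof* Admissibility follows by induction from Lemmas 6 and 8. Let $a_k$ be the step accepted in iteration $k$, and put $t_k=\sum_{i<k}a_i$. By (20), iteration $k$ multiplies the gap by at most $1-a_k$. Since $a_k\ge\eta^2/\sqrt n$, the run stops after some number $K$ of iterations. Moreover $t_K\le L+1$, and so $K\le\sqrt n(L+1)/\eta^2$.

Assume now that the reduced order is at most $r$. By (16), there is a constant $c_1$, independent of $\eta$, such that in every iteration

$$\frac\gamma8a^2\sigma\ge\frac{\eta^3}{c_1}\Big(1-\frac a{\bar a}-\frac{a\delta}{2\eta^2}\Big).$$

Our last requirement on $\eta$ is that the term $c\eta^4$ in (24) be at most $\eta^3/(2c_1)$. We now fix $\eta$ and allow implied constants to depend on it. Summing (24) and using (15) gives

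$$K=\mathcal O\Big(\sqrt r(\delta_0+\delta_K)+\sum_{k<K}a_k\Big(\frac1{\bar a}+\sqrt r\,\delta_k+\bar a\sqrt{rn}\Big)\Big).\tag{26}$$

By (23), $\delta_{k+1}^2\le(1-\tau a_k)\delta_k^2+ca_k\bar an$. Induction yields

$$\delta_k^2\le\exp(-\tau t_k)\,\delta_0^2+c\bar an/\tau.$$

Comparison with an integral shows that $\sum_ka_k\exp(-\tau t_k/2)=\mathcal O(1)$. Substituting into (26), we obtain

$$K=\mathcal O\Big(\sqrt r\,\delta_0+\Big(\frac1{\bar a}+\sqrt{rn\bar a}\Big)L\Big).$$

For $\bar a=\eta^2(rn)^{-1/3}$, both terms that multiply $L$ are $\mathcal O((rn)^{1/3})$. □

On the example of Sect. 4, crossing the threshold has an even larger effect.

**Proposition 1** *Let $\omega>2(1-\tau)$, and let $n$ be sufficiently large in terms of $\tau$ and $\omega$. From every central point of (5), there is an admissible run that stops after $\mathcal O(\log n+L)$ iterations. The implied constant depends only on $\tau$ and $\omega$.*

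*Proof* Fix a small $w^*>0$ depending on $\tau$ and $\omega$, and let $2/N\le w^*/2$. Take $\alpha_p=\sqrt{(1-\tau)w}$, so that $e^2=(1-\tau)w/4$. If $w\le w^*$, take $\alpha_1=\alpha_2=\alpha_p/(1-\tau)$. Otherwise take $\alpha_1=\alpha_2=0$.

Suppose that $2/N\le w\le(1+\gamma)w^*$, as holds initially, and normalize $z=1$. Then $w\ge\mu$. For $0\le e'\le e$ we have $(1-2e')w-e'^2\ge\tau(1-2e')w$. Along the predictor segment we also have $\mu/\lambda\le1+w\le1/\tau$, by (7). So $\lambda_{\min}(XS)\ge\tau\mu$ on the whole segment. In particular $M^+=0$, and the corrector does not increase the gap.

If $w\le w^*$, then (8) gives $d=e(1+\mathcal O(\sqrt w))$. Since $\frac12\omega\alpha_1e=(2+\gamma)e^2$, formulas (7) and (9) give

$$w_+=w\Big(1+\frac{\gamma(1-\tau)}4+\mathcal O(\sqrt w)\Big).$$

For small $w^*$, the factor lies between $1+\gamma(1-\tau)/8$ and $1+\gamma$. If $w>w^*$, then (7) gives $w/2\le w_+\le w$.

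The assumed bounds on $w$ therefore persist, and the run is admissible. After $\mathcal O(\log n)$ iterations, $w\ge w^*/2$ holds permanently. From then on, each predictor reduces the gap by a constant factor. □

## 6 Concluding remarks

In the parameter range of [4], no choice of step sizes in $[0,1]$ or of commutative corrector scalings improves on the order $\sqrt nL$, even for problems with two constraints and reduced order three. The condition $\omega<2(1-\tau)$ behind this lower bound cannot be replaced by one that admits any weight above $2(1-\tau)$. Every such weight gives $\mathcal O(n^{1/3}L)$ iterations, from a central start, on all problems of bounded reduced order.

We have not settled the case $\omega=2(1-\tau)$, and we do not know whether the exponent $1/3$ in Theorem 2 is optimal. That theorem gives no improvement once the reduced order reaches $\sqrt n$. Finally, problem (5) has no strictly complementary solution. It remains open whether a fixed strictly complementary problem can force order $\sqrt nL$ iterations of this method, for all step sizes, as $L\to\infty$.
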